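# On the Power of the Weisfeiler-Leman Test for Approximately Counting Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Leman (WL) dimension of a graph motif parameter measures the order that a graph neural network needs to compute it exactly. For the number of matchings with $m$ edges, this dimension is $\Theta(m)$. We show that approximation can be exponentially cheaper. Dimension $O(\log^2(m/\varepsilon))$ determines this number up to a factor $1\pm\varepsilon$ in every graph whose matching number is at least $(2+\delta)m$, for fixed $\delta>0$. Dimension $O(\log^2(n/\varepsilon))$ determines the total number of matchings to the same accuracy in every graph with $n$ vertices. Neither result restricts the degrees, and the first is optimal up to the exponent of the logarithm.

The proof also gives a deterministic algorithm that approximates the number of matchings of an arbitrary graph in time $n^{O(\log^2(n/\varepsilon))}$. To our knowledge, the best previous deterministic bound for general graphs was $\exp(\widetilde O(\sqrt n))$, obtained by Bayati, Gamarnik, Katz, Nair and Tetali in 2007.

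## 1 Introduction

**Context.** The $k$-dimensional Weisfeiler-Leman test, or $k$WL test, is the standard yardstick for the expressive power of graph neural networks (GNNs) (Morris et al., 2019; Xu et al., 2019). Much of the interest in this connection concerns the counting of patterns (Arvind et al., 2020; Chen et al., 2020). For exact counting, the picture is complete. Building on Neuen (2023), Lanzinger and Barceló (2024) proved that the WL-dimension of a labeled graph motif parameter is the largest treewidth in its support.

A network is usually asked only for a good estimate. It is thus natural to ask whether the graphs of large treewidth in the support still matter once a small relative error is allowed.

The treewidth of the pattern itself does matter. If a pattern $P$ has treewidth above $k$, then two $k$WL-equivalent graphs receive different numbers of homomorphisms from $P$. Tensor powers amplify the ratio, and blowing up the vertices transfers it to subgraph counts. Approximation can therefore help only in the gap between the treewidth of $P$ and that of its homomorphic images. Matchings are an extreme case of this gap. We recall what is known about them.

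- *Exact counting:* A matching with $m$ edges has treewidth one, but every graph with $m$ edges and no isolated vertices is one of its homomorphic images. Counting such matchings therefore has WL-dimension $\Theta(m)$. In particular, 2WL counts them only for $m\le5$ (Arvind et al., 2020). Counting perfect matchings needs linear dimension (Dawar and Wilsenach, 2020). In contrast, constant dimension determines whether a matching of a given size exists (Anderson et al., 2015).

- *Approximate counting:* Jerrum and Sinclair (1989) gave a randomized polynomial-time approximation scheme for the number of matchings. Bayati et al. (2007) gave a deterministic one for graphs of bounded degree; see also Sinclair et al. (2017), Barvinok (2016), and Patel and Regts (2017). For maximum degree $\Delta$, the method of Bayati et al. follows paths of length $O(\sqrt\Delta\log(n/\varepsilon))$. On general graphs and for fixed $\varepsilon$, this means time $\exp(O(\sqrt n\log^2n))$, and it corresponds to WL-dimension $O(\sqrt n\log n)$. Recent deterministic algorithms for the permanent handle unbounded degrees, but their approximation factors are $(1+\varepsilon)^n$ or subexponential (Dong and Jain, 2026; Kudria et al., 2026), or they require dense inputs (Yi, 2026).

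The local methods above pay for the *size* of the patterns that they inspect. The theory of graph motif parameters suggests paying only for *treewidth*. We show that this saves an exponential factor. Our contributions are the following.

- We prove that WL-dimension $O(\log^2(n/\varepsilon))$ determines the number of matchings of every $n$-vertex graph up to a factor $1\pm\varepsilon$ (Theorem 1). The result allows bounded edge weights.
- We prove that the motif parameter counting $m$-edge matchings is approximated in dimension $O(\delta^{-1}\log^2(m/\varepsilon))$ on all graphs with matching number at least $(2+\delta)m$ (Theorem 2). This bound does not depend on the size or the degrees of the graph.
- We obtain a deterministic quasi-polynomial approximation scheme for counting matchings in general graphs (Theorem 5).
- We show that, on the graphs covered by Theorem 2, exact counting still needs dimension $\Omega(m)$, and approximation needs dimension $\Omega(\log m)$ (Proposition 6).

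The longer arguments are outlined in the main text and proved in full in the appendix.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. Logarithms are natural.

**Weighted graphs.** Graphs are finite, undirected and simple. A *weighted graph* $G$ has an edge label $a_{uv}\in(0,1]$ on each edge $uv$. We put $a_{uv}=0$ for all other pairs, including $u=v$. The graph is *plain* if all edge labels are $1$.

**Weisfeiler-Leman test.** We use the folklore version of the test, and write $G\equiv_{k\mathrm{WL}}H$ if it does not distinguish $G$ and $H$. We need two characterizations of this relation, both of which hold for labeled graphs. It holds if and only if $G$ and $H$ satisfy the same sentences of $\mathcal C_{k+1}$, first-order logic with counting quantifiers and $k+1$ variables (Cai et al., 1992). It also holds if and only if $\mathsf{homs}(F,G)=\mathsf{homs}(F,H)$ for every $F$ of treewidth at most $k$ (Dvořák, 2010; Lanzinger and Barceló, 2024). Here $\mathsf{homs}(F,G)$ is the number of homomorphisms from $F$ to $G$.

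**Graph motif parameters.** A *graph motif parameter* is a finite rational linear combination of functions $\mathsf{homs}(F,\cdot)$. The graphs $F$ with nonzero coefficient form its *support*. Its *WL-dimension* is the least $k$ for which it takes equal values on $k$WL-equivalent graphs. On plain graphs, the number of $m$-edge matchings is a graph motif parameter. For $m\ge1$, its support consists of the graphs with between $1$ and $m$ edges and no isolated vertices (Curticapean et al., 2017).

**Matchings.** The weight of a matching is the product of its edge labels. Let $M_j(G)$ be the total weight of the matchings with $j$ edges, and let $\nu(G)$ be the largest size of a matching. Define
$$Z_G(z)=\sum_jM_j(G)z^j,\qquad \mu_G(z)=z\,\frac{Z_G'(z)}{Z_G(z)}.$$
For a plain graph, $Z_G(1)$ is the number of matchings. A *random matching at activity* $s>0$ is a matching $M$ drawn with probability proportional to $s^{|M|}$ times its weight. Its expected size is $\mu_G(s)$.

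Heilmann and Lieb (1972) proved that all zeros of $Z_G$ are real and negative. Hence there are numbers $\theta_i>0$ with
$$Z_G(z)=\prod_i(1+\theta_iz),\qquad \mu_G(z)=\sum_i\frac{\theta_iz}{1+\theta_iz}.\tag{1}$$
It follows that $\mu_G$ is nondecreasing on the positive reals and that $\mu_G(2s)\le2\mu_G(s)$. Moreover, the size of a random matching is distributed as a sum of independent Bernoulli variables with means $\theta_is/(1+\theta_is)$. For $\operatorname{Re}z\ge0$, we set $\log Z_G(z)=\sum_i\log(1+\theta_iz)$, using principal branches.

## 3 Approximating matching counts with the WL test

This section contains our two results on the WL test.

**Theorem 1.** *There are constants $C,c>0$ with the following property. Let $\lambda\ge1$ and $k\ge C\lambda$, and let $G,H$ be weighted graphs with $G\equiv_{(k+1)\mathrm{WL}}H$. Then, for all $z$ with $\operatorname{Re}z\ge0$ and $0<|z|\le\lambda$,*
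$$|\log Z_G(z)-\log Z_H(z)|\le C\,\mu_G(|z|)\,e^{-c\sqrt{k/\lambda}}.$$
*In particular, for $\varepsilon\in(0,1/2]$, dimension $O(\lambda\log^2(n/\varepsilon))$ determines $Z_G(\lambda)$ up to a factor $1\pm\varepsilon$ on all graphs with $n$ vertices.*

**Theorem 2.** *Let $m\ge1$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. There is a $k=O(\delta^{-1}\log^2(m/\varepsilon))$ such that, for all plain graphs $G,H$,*
$$\nu(G)\ge(2+\delta)m\ \text{ and }\ G\equiv_{k\mathrm{WL}}H\quad\Longrightarrow\quad|M_m(H)-M_m(G)|\le\varepsilon M_m(G).$$

Before turning to the proofs, we express Theorem 2 in terms of motif parameters.

**Example.** Take $\delta=1$, let $k$ be as in Theorem 2, and fix $n$. The homomorphism counts from graphs of treewidth at most $k$ span an algebra that separates the finitely many $k$WL classes of plain $n$-vertex graphs. Every rational-valued function on these classes is therefore given by a motif parameter of WL-dimension at most $k$.

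Assign to each class the value of $M_m$ on one of its members. The resulting motif parameter has WL-dimension $O(\log^2(m/\varepsilon))$, and it is within a factor $1\pm\varepsilon$ of $M_m(G)$ for every $n$-vertex graph with $\nu(G)\ge3m$. By the readout theorem of Lanzinger and Barceló (2024, Section 4), it is a sum over the $k$-tuples of $G$ of a function of their WL colors. ∎

We prove Theorem 1 in two steps. The first deals with activities of order $1/k$. This range does not shrink with the degrees, whereas the Taylor series of $\log Z_G$ has radius of convergence $O(1/\Delta)$ on plain graphs. From now on, let
$$\sigma=\frac1{16(k+1)}.$$

**Lemma 3.** *Let $k\ge1$, $\gamma\ge1$ and $0<s\le\sigma/\gamma^2$. One can assign a number $\widetilde\mu_G(s)$ to every weighted graph $G$ so that $(k+1)$WL-equivalent graphs receive the same number and*
$$|\widetilde\mu_G(s)-\mu_G(s)|\le C\gamma^{-1}e^{-k/3}\mu_G(s).$$

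*Proof sketch.* We start from the recursion over self-avoiding paths used by Godsil (1981) and Bayati et al. (2007). It has to remember the whole current path. We introduce a parameter $t$ for the strength of this memory: a visit to a vertex reduces its multiplicity by $t$. The value $t=1$ gives the exact recursion, and $t=0$ gives message passing. Each power of $t$ in the Taylor expansion costs one variable of the logic, regardless of the length of the paths.

To control the expansion, we scale the graph so that vertex $v$ has weight $q_v$, edge $uv$ has weight $sa_{uv}q_uq_v$, and the weights at each vertex sum to one. We measure a path by the sum $T$ of its vertex weights. Correlations decay as $e^{-\Omega(T)}$ in this measure. At the same time, deleting the path changes the equation at $v$ by only $O(sTq_v)$. If $sT$ is small, the recursion truncated at $T$ is therefore bounded on a complex disc $|t|<4$, and we can cut its Taylor series at order $k$. Appendix A gives the full proof. ∎

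The idea of expanding around a message-passing solution is familiar from the loop calculus of Chertkov and Chernyak (2006), and scaling goes back in this context to Linial et al. (2000). Kudria et al. (2026) also economize in the path recursion, by reusing values on light edges.

The second step passes from small activities to large ones. It uses the Chebyshev–Markov rational functions of classical approximation theory and is proved in Appendix B.

**Lemma 4.** *Let $\operatorname{Re}z\ge0$ and $0<\beta\le|z|$. Let $N$ be an integer with $E:=\frac N8\sqrt{\beta/|z|}\ge1$, and put $s_j=\beta\big(\frac{N+j}{4N}\big)^2$ for $1\le j\le N$. There are numbers $b_1,\dots,b_N$ with $\sum_j|b_j|\le e^{4N}$ such that, for every weighted graph $G$,*
$$\Big|\mu_G(z)-\sum_{j=1}^Nb_j\,\mu_G(s_j)\Big|\le6e^{-E}\mu_G(|z|).$$

*Proof of Theorem 1.* Let $N=\lfloor k/24\rfloor$ and $A=N\sqrt\sigma/8$. Then $A\ge c\sqrt k$, and the assumption $k\ge C\lambda$ lets us assume that $A/\sqrt\lambda$ exceeds any given constant.

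Write $r=|z|$ and apply Lemma 4 with $\beta=\min(\sigma,r)$. This gives $E=A/\sqrt{\max(\sigma,r)}$. Replace each $\mu_G(s_j)$ by the estimate of Lemma 3 with $\gamma=1$. Since $e^{4N}\le e^{k/6}$ and $s_j\le r$, we obtain
$$\Big|\mu_G(z)-\sum_jb_j\widetilde\mu_G(s_j)\Big|\le\Big(6e^{-A/\sqrt{\max(\sigma,r)}}+Ce^{-k/6}\Big)\mu_G(r).\tag{2}$$
The sum on the left is the same for $G$ and $H$. With $h=\mu_G-\mu_H$ and $W=\mu_G+\mu_H$, it follows that
$$|h(z)|\le\Big(6e^{-A/\sqrt{\max(\sigma,r)}}+Ce^{-k/6}\Big)W(r).\tag{3}$$
The factor in parentheses is at most $1/3$. Taking $z=r$ therefore shows that $W(r)\le3\mu_G(r)$.

Now $\log Z_G(z)-\log Z_H(z)=\int h(w)\,dw/w$, where we integrate from $0$ to $r$ along the real axis and then to $z$ along a circular arc. For $0<s\le\min(\sigma,r)$, Lemma 3 with $\gamma=\sqrt{\sigma/s}$ gives $|h(s)|\le Ce^{-k/3}\sqrt{s/\sigma}\,W(r)$. This part of the path contributes at most $Ce^{-k/3}W(r)$. On the rest of the path we use (3), together with
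$$\int_0^\lambda e^{-A/\sqrt s}\,\frac{ds}s\le2e^{-A/\sqrt\lambda}.$$
Altogether, the integral has modulus at most
$$C\Big(e^{-A/\sqrt\lambda}+e^{-k/6}\log(\lambda/\sigma)\Big)W(r).$$
As $1\le\lambda\le k$, this is at most $C\mu_G(r)e^{-c\sqrt{k/\lambda}}$. The last assertion follows from $\mu_G(\lambda)\le n/2$. ∎

To obtain Theorem 2, we extract one coefficient of $Z_G$ by Fourier inversion, as Jain et al. (2022) do for bounded degrees.

*Proof of Theorem 2.* At activity $\lambda$, the probability that an edge belongs to the random matching $M$ is $\lambda$ times the probability that both of its ends are unmatched. At least $\nu(G)-2|M|$ edges have both ends unmatched. Hence $\mu_G(\lambda)\ge\lambda(\nu(G)-2\mu_G(\lambda))$, which gives $\mu_G(1/\delta)\ge\nu(G)/(2+\delta)\ge m$.

Choose $s\le1/\delta$ with $\mu_G(s)=m$, and define
$$g_G(w)=\frac{Z_G(sw)}{w^mZ_G(s)},\qquad g_H(w)=\frac{Z_H(sw)}{w^mZ_G(s)}.$$
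The constant coefficients of these Laurent polynomials are in the ratio $M_m(G):M_m(H)$. That of $g_G$ is $\Pr(|M|=m)$ at activity $s$. If a sum of independent Bernoulli variables has an integer mean, then this mean is a mode (Darroch, 1964). Since $\Pr(|M|<2m)\ge1/2$, we conclude that $\Pr(|M|=m)\ge1/(4m)$.

Suppose that $G\equiv_{(k+1)\mathrm{WL}}H$, where $k\ge C\delta^{-1}\log^2(m/\varepsilon)$. Let $\Omega$ be the annulus $1/2\le|w|\le2$. We apply Theorem 1 with $\lambda=2/\delta$ and use $\mu_G(2s)\le2m$. On the half of $\Omega$ where $\operatorname{Re}w\ge0$, this yields
$$|g_H(w)-g_G(w)|\le\eta\,|g_G(w)|,\qquad\eta:=Cme^{-c\sqrt{\delta k}}\le1.\tag{4}$$

Let $p_i$ be the Bernoulli means for $G$ at activity $s$, and let $U=\sum_ip_i(1-p_i)$. We bound $g_H-g_G$ on the left half of the unit circle in two ways.

First, (1) shows that $|g_G(w)|$ and $|g_H(w)|$ are nondecreasing in $\operatorname{Re}w$ on the unit circle. At the imaginary unit, $|g_G(\mathrm i)|=\prod_i(1-2p_i(1-p_i))^{1/2}\le e^{-U}$. By (4), we get $|g_H-g_G|\le3e^{-U}$ on the left half of the circle.

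Second, the function $u\mapsto\log(1-p+pe^u)-pu$ and its first derivative vanish at $0$, and its second derivative is at most $2p(1-p)$ for $|u|\le\log2$. Hence $|g_G(w)|\le g_G(|w|)\le e^U$ on $\Omega$. By (4), also $|g_H(w)|\le g_H(|w|)\le2e^U$. Thus $|g_H-g_G|$ is at most $3e^U$ on $\Omega$ and at most $\eta e^U$ on its right half. We use the following case of the two-constants theorem (see Ransford, 1995): there is an absolute $\kappa\in(0,1]$ such that a holomorphic function bounded by $B$ on $\Omega$, and by $\eta B$ on its right half, is bounded by $\eta^\kappa B$ on the unit circle. This gives $|g_H-g_G|\le3\eta^\kappa e^U$ there.

The geometric mean of the two bounds is $3\eta^{\kappa/2}$. By (4), this bound also holds on the right half of the circle, where $|g_G|\le1$. Averaging over the circle, we find that
$$|M_m(H)-M_m(G)|\le12m\,\eta^{\kappa/2}M_m(G).$$
The factor $12m\eta^{\kappa/2}$ is at most $\varepsilon$ if the constant in the choice of $k$ is large enough. ∎

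## 4 Computing the approximation

That a WL coloring determines a number does not by itself give a way to compute it. In our case, however, the estimate in (2) is explicit.

**Theorem 5.** *Fix a rational $\lambda>0$. There is a deterministic algorithm that, given a plain graph $G$ with $n\ge2$ vertices and $\varepsilon\in(0,1/2]$, computes $Z_G(\lambda)$ up to a factor $1\pm\varepsilon$ in time $n^{O(\log^2(n/\varepsilon))}$.*

*Proof sketch.* The number $\widetilde\mu_G(s)$ comes from a recursion on power series in $n+1$ variables, of which only the terms of degree at most $k$ are needed. Dynamic programming computes these terms in time $n^{O(k)}$. We take $k=O(\log^2(n/\varepsilon))$, estimate $\mu_G$ on a grid by (2), and integrate numerically. Appendix C gives the full proof, including the bit complexity. ∎

For $\lambda=1$, the theorem approximates the number of matchings, known in chemistry as the Hosoya index.

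## 5 Lower bounds on the WL-dimension

We finally show that the condition on $\nu(G)$ does not make exact counting easier, and that the dimension in Theorem 2 has to grow with $m$.

**Proposition 6.** *On plain graphs with $\nu(G)\ge3m$, determining $M_m(G)$ exactly requires WL-dimension $\Omega(m)$. For infinitely many $m$, the conclusion of Theorem 2 with $\delta=1$ and $\varepsilon=1/2$ requires $k=\Omega(\log m)$.*

*Proof.* Cubic expanders provide, for each $k$, a connected cubic graph $B$ with treewidth above $k$ and $e=O(k)$ edges. A homomorphism $\phi:F\to B$ is an *oddomorphism* if two conditions hold:

1. For each vertex $v$ of $F$, the number of its neighbors in $\phi^{-1}(b)$ has the same parity for all neighbors $b$ of $\phi(v)$.
2. Each fiber of $\phi$ contains an odd number of vertices for which this parity is odd.

Roberson (2022, Theorem 3.13) constructs 6-regular graphs $X,X'$ on $4|V(B)|$ vertices such that $\mathsf{homs}(F,X)\ne\mathsf{homs}(F,X')$ if and only if a subgraph of $F$ has an oddomorphism to $B$. Neuen (2023) shows that every such $F$ has treewidth above $k$. Hence $X\equiv_{k\mathrm{WL}}X'$.

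An oddomorphism maps an odd number of edges onto each edge of $B$. If this number is always one, then each fiber has exactly one non-isolated vertex. So $B$ is the only graph in the support of $M_e$ that separates $X$ from $X'$, and no graph in the support of $M_j$ does so for $j<e$. Consequently, $M_e(X)\ne M_e(X')$ and $M_j(X)=M_j(X')$ for $j<e$.

Let $m\ge e$, and add $\ell$ isolated edges to both graphs. This preserves $k$WL-equivalence. The difference between the values of $M_m$ becomes
$$\sum_{j\le m}\binom{\ell}{m-j}\big(M_j(X)-M_j(X')\big),$$
which is a nonzero polynomial in $\ell$. Taking $\ell\ge3m$ large proves the first claim.

For the second claim, note that $Z_X-Z_{X'}$ is a nonzero integer polynomial of degree $O(k)$. By Chebyshev's bound for the maximum of a monic polynomial on an interval, it has modulus at least $2^{-O(k)}$ at some $s\in(0,1/66]$. Both $Z_X(s)$ and $Z_{X'}(s)$ are at most $2^{O(k)}$. Taking $2^{O(k)}$ disjoint copies of each graph, we obtain $G\equiv_{k\mathrm{WL}}H$ with $Z_G(s)>4Z_H(s)$.

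As $G$ is 6-regular, it has at most $11\nu(G)$ edges, so $\mu_G(s)\le11s\,\nu(G)\le\nu(G)/6$. The matchings of size at most $\nu(G)/3$ thus contribute at least half of $Z_G(s)$. Hence $M_m(G)>2M_m(H)$ for some $m\le\nu(G)/3\le2^{O(k)}$. This $m$ tends to infinity with $k$, since $M_m$ has WL-dimension $O(m)$. ∎

## 6 Conclusions and Limitations

The largest treewidth in the support of a motif parameter can exceed the dimension needed for approximation by an exponential factor. For matchings, exploiting this difference also improves deterministic approximate counting on general graphs from time $\exp(\widetilde O(\sqrt n))$ to quasi-polynomial time.

Our results have three main limitations. First, we do not close the gap between $\log m$ and $\log^2m$. Second, the algorithm does not run in polynomial time, and its constants are far from practical. Third, Theorem 2 stops short of $m=\nu(G)/2$, and the dimension in Theorem 1 grows linearly with the activity. In particular, we obtain no approximation scheme for perfect matchings or the permanent. We leave open whether polylogarithmic WL-dimension determines the permanent up to a constant factor.

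## A Proof of Lemma 3

Fix $k,\gamma,s$ as in the lemma, and let $G$ have vertex set $V$ of size $n$. Put $T=\gamma(k+1)-1$ and $\varrho=4\gamma$. The assumption on $s$ says that
$$s\varrho(T+1)\le1/4.\tag{5}$$

### A.1 Scaling

Consider the map
$$q\longmapsto\Big(\frac1{1+s\sum_ua_{vu}q_u}\Big)_{v\in V}.$$
It sends $[1/(1+sn),1]^V$ to itself. In the coordinates $\log q_v$, it is a contraction for the maximum norm, with factor at most $sn/(1+sn)$. Let $q$ be its unique fixed point, which is the limit of the iterates of the all-ones vector.

Define $x_{vu}=sa_{vu}q_vq_u$. Then
$$q_v+\sum_ux_{vu}=1,\qquad0\le x_{vu}\le s\,q_vq_u.\tag{6}$$
For $S\subseteq V$, write $q(S)=\sum_{u\in S}q_u$. For $v\notin S$, let
$$r(v,S)=\frac{Z_{G-S-v}(s)}{q_v\,Z_{G-S}(s)}.$$
In a matching of $G-S$, the vertex $v$ is either unmatched or matched to some $u\notin S$. This gives
$$\frac1{r(v,S)}=q_v+\sum_{u\notin S\cup\{v\}}x_{vu}\,r(u,S\cup\{v\}).\tag{7}$$
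Summing the probabilities of the individual edges gives
$$\mu_G(s)=\frac12\sum_{v\ne u}x_{vu}\,r(v,\emptyset)\,r(u,\{v\}).\tag{8}$$

**Lemma 7.** *Let $v\notin S$ and $B=2+2s\,q(S)$. Then $1/B\le r(v,S)\le B$.*

*Proof.* We use downward induction on $|S|$. By the induction hypothesis, all ratios on the right of (7) lie in $[1/B',B']$, where $B'=B+2sq_v$. Since $B\ge2$ and $s\le1/2$,
$$\frac1{r(v,S)}\le q_v+(1-q_v)B'\le B+q_v(1-B+2s)\le B.$$
By (6), we have $\sum_{u\notin S}x_{vu}\ge1-q_v-sq_v\,q(S)$. Hence
$$\frac{B'}{r(v,S)}\ge1+q_v\big(B'-1-s\,q(S)\big)\ge1+q_v\ge\frac{B'}B.$$
Both estimates remain valid when the sum in (7) is empty. ∎

By (5), it follows that $r(v,S)\in[1/3,3]$ whenever $q(S)\le T+1$.

### A.2 The recursion with a memory parameter

Let $\mathbf e_v\in\mathbb C^V$ be the unit vector of $v$. For $\tau\ge0$ and $v\in V$, we define a function $R_\tau(v;y,t)$ of $y\in\mathbb C^V$ and $t\in\mathbb C$. If $\tau\ge T$, it is the constant $1$. If $\tau<T$, it is given by
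$$\frac1{R_\tau(v;y,t)}=q_v+\sum_ux_{vu}\,(1-y_u)\,R_{\tau+q_v}(u;\,y+t\mathbf e_v,\,t).\tag{9}$$
Each step increases $\tau$ by at least $1/(1+sn)$. The recursion therefore terminates, and we can argue by downward induction on $\tau$.

Let $K\subset\mathbb C$ be the closed disc with diameter $[1/2,2]$. It is convex, it is mapped onto itself by $w\mapsto1/w$, and it contains all $w$ with $|w-1|\le1/2$.

**Lemma 8.** *The function $R_\tau(v;\cdot,\cdot)$ is holomorphic, with values in $K$, on*
$$D_\tau=\Big\{(y,t):\ |t|<\varrho,\ \sum_uq_u|y_u|<\varrho(\tau+1)\Big\}.$$

*Proof.* This is clear for $\tau\ge T$. Let $\tau<T$ and $(y,t)\in D_\tau$. Then $(y+t\mathbf e_v,t)\in D_{\tau+q_v}$. By induction, the values $w_u=R_{\tau+q_v}(u;y+t\mathbf e_v,t)$ are holomorphic in $(y,t)$ and lie in $K$. The right side of (9) equals
$$q_v(1-\zeta)+\sum_ux_{vu}w_u,\qquad\text{where }\ \zeta=\frac1{q_v}\sum_ux_{vu}y_uw_u.$$
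By (5) and (6), $|\zeta|\le2s\sum_uq_u|y_u|\le1/2$. So the right side is a convex combination of points of $K$. It lies in $K$, and so does its reciprocal. ∎

We next compare the case $t=1$ with the true ratios. Let $\mathbf 1_S$ be the indicator vector of $S$.

**Lemma 9.** *If $v\notin S$ and $q(S)<T+1$, then*
$$\big|\log r(v,S)-\log R_{q(S)}(v;\mathbf 1_S,1)\big|\le2e^{-(T-q(S))/3}.$$

*Proof.* The point $(\mathbf 1_S,1)$ lies in $D_{q(S)}$. By Lemmas 7 and 8, both quantities being compared are real numbers in $[1/3,3]$. If $q(S)\ge T$, the second one equals $1$, and the claim follows from $\log3\le2$.

Let $q(S)<T$. At $(y,t)=(\mathbf 1_S,1)$, the terms of (9) with $u\in S\cup\{v\}$ vanish, so (9) has the same form as (7). Consider the function
$$\xi\longmapsto\log\Big(q_v+\sum_{u\notin S\cup\{v\}}x_{vu}e^{\xi_u}\Big)$$
on the convex region where all $\xi_u\le\log3$. The $\ell_1$-norm of its gradient is
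$$1-\frac{q_v}{q_v+\sum_{u\notin S\cup\{v\}}x_{vu}e^{\xi_u}}\le1-\frac{q_v}3\le e^{-q_v/3}.$$
The error at $(v,S)$ is thus at most $e^{-q_v/3}$ times the largest error at the pairs $(u,S\cup\{v\})$. Downward induction on $|S|$ completes the proof. ∎

### A.3 Invariance of the Taylor coefficients

Fix weighted graphs $G\equiv_{(k+1)\mathrm{WL}}H$. Consider a function defined on the $j$-tuples of vertices of both graphs, where $j\le k+2$. We call it *invariant* if it takes equal values on any two tuples that satisfy the same formulas of $\mathcal C_{k+2}$. An invariant function with no arguments has the same value on $G$ and $H$.

The edge weights and the indicator of equality are invariant. Invariance is preserved by pointwise operations and pointwise limits. It is also preserved by permuting arguments, identifying arguments, and adding unused arguments, within the limit of $k+2$. Finally, it is preserved by summing over one argument, because counting quantifiers express how many extensions of each type a tuple has. In particular, $q_v$ and $x_{vu}$ are invariant.

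For a tuple $\bar u=(u_1,\dots,u_j)$, let
$$d^\tau_i(v,\bar u)=\partial_t^{\,i}\,\partial_{y_{u_1}}\cdots\partial_{y_{u_j}}R_\tau(v;y,t)\Big|_{y=0,\ t=0}.$$

**Lemma 10.** *For every $\tau\ge0$ and all $i,j$ with $i+j\le k$, the function $d_i^\tau(v,\bar u)$ is invariant.*

*Proof.* For $\tau\ge T$, the function is constant. Let $\tau<T$. By the chain rule, the corresponding derivative of $(y,t)\mapsto R_{\tau+q_v}(u;y+t\mathbf e_v,t)$ at the origin is
$$\sum_{\ell=0}^i\binom i\ell\,d^{\tau+q_v}_{i-\ell}(u,\bar u,\underbrace{v,\dots,v}_{\ell}).\tag{10}$$
All derivatives in this sum have total order $i+j$. The sum is a function of $(v,u,\bar u)$, which has at most $k+2$ entries. Two such tuples of the same type have the same value of $q_v$, so (10) is invariant by the induction hypothesis.

The derivatives of $1-y_u$ at the origin are constants or negated equality indicators. By the product rule and summation over $u$, the derivatives of the right side of (9) up to order $k$ are invariant. The derivative of its reciprocal is a fixed rational expression in these derivatives, taken with respect to $t$ and subtuples of $\bar u$. Hence it is invariant as well. ∎

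*Proof of Lemma 3.* In analogy with (8), define
$$P(t)=\frac12\sum_{v\ne u}x_{vu}\,R_0(v;0,t)\,R_{q_v}(u;t\mathbf e_v,t),\qquad\widetilde\mu_G(s)=\sum_{i=0}^k\frac{P^{(i)}(0)}{i!}.$$
By Lemma 10 and (10), the number $\widetilde\mu_G(s)$ is the same for $(k+1)$WL-equivalent graphs.

Let $Y=\frac12\sum_{v,u}x_{vu}$. By Lemma 8, $P$ is holomorphic and bounded by $4Y$ on $|t|<\varrho$. Cauchy's estimate gives
$$|\widetilde\mu_G(s)-P(1)|\le4Y\sum_{i>k}(4\gamma)^{-i}\le2Y\gamma^{-1}4^{-k}.$$
By (8) and Lemma 9,
$$|P(1)-\mu_G(s)|\le CYe^{-T/3}\le CYe^{-k/3}e^{-\gamma/3}\le CY\gamma^{-1}e^{-k/3}.$$
Finally, (8) and Lemma 7 show that $Y\le9\mu_G(s)$. ∎

## B Proof of Lemma 4

Let $\alpha_j=\sqrt{s_j}$, so that $\sqrt\beta/4\le\alpha_j\le\sqrt\beta/2$. Define
$$B(w)=\prod_{j=1}^N\frac{1+\alpha_jw}{1-\alpha_jw},\qquad Q(-w^2)=\frac{B(w)+B(-w)}2.$$
Then $Q(\theta)$ is a polynomial of degree at most $N$ divided by $\prod_j(1+s_j\theta)$. If $\theta\ge0$, then $w$ is imaginary and $|B(\pm w)|=1$. Hence
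$$|Q(\theta)|\le1\qquad\text{for }\theta\ge0.\tag{11}$$

We first show that $Q(-1/z)$ is large. The numbers $u_j=\alpha_j/\sqrt z$ satisfy $|u_j|\le1/2$ and $|\arg u_j|\le\pi/4$. Thus $|1-u_j|\le1$, and
$$\left|\frac{1+u_j}{1-u_j}\right|^2=1+\frac{4\operatorname{Re}u_j}{|1-u_j|^2}\ge1+2\sqrt2\,|u_j|\ge e^{|u_j|}.$$
It follows that $|B(1/\sqrt z)|\ge e^E$. Since $B(-w)=1/B(w)$ and $E\ge1$,
$$|Q(-1/z)|\ge\sinh E\ge\max(1,\,e^E/4).\tag{12}$$

Write $f_z(\theta)=z\theta/(1+z\theta)$, and consider the rational function
$$F(\theta)=f_z(\theta)\Big(1-\frac{Q(\theta)}{Q(-1/z)}\Big).$$
The pole at $-1/z$ cancels. So $F$ vanishes at $0$, is bounded at infinity, and has no poles other than simple ones at the points $-1/s_j$. By partial fractions, $F=\sum_jb_jf_{s_j}$ for suitable $b_j$. Multiplying by $1+s_j\theta$ and letting $\theta\to-1/s_j$, we find
$$b_j=\frac{2z}{(z-s_j)\,Q(-1/z)}\prod_{i\ne j}\frac{2N+i+j}{j-i}.\tag{13}$$
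The first factor has modulus at most $8/3$, by (12) and $s_j\le|z|/4$. The product has modulus at most
$$\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}\le\frac{(8N)^{N-1}}{(N-1)!}\le8^{N-1}e^N.$$
Therefore $\sum_j|b_j|\le N(8e)^N/3\le e^{4N}$.

For $\theta\ge0$, the condition $\operatorname{Re}z\ge0$ implies $|f_z(\theta)|\le\sqrt2\,f_{|z|}(\theta)$. Together with (11) and (12), this gives
$$\Big|f_z(\theta)-\sum_jb_jf_{s_j}(\theta)\Big|=\frac{|f_z(\theta)Q(\theta)|}{|Q(-1/z)|}\le6e^{-E}f_{|z|}(\theta).$$
Summing over the numbers $\theta_i$ in (1) proves the lemma. ∎

## C Proof of Theorem 5

In this section, implied constants may depend on $\lambda$.

**Reduction to small activities.** We have $\log Z_G(\lambda)=\int_0^\lambda\mu_G(z)\,dz/z$. By (1), the integrand is nonnegative and nonincreasing, and it is at most $\sum_i\theta_i=M_1(G)\le n^2$. The right Riemann sum with $\lceil8\lambda n^2/\varepsilon\rceil$ equal steps thus has error at most $\varepsilon/8$. It suffices to find $\mu_G(z)$ at each grid point with relative error $\varepsilon/(8\lambda n^2)$. We then know $\log Z_G(\lambda)$ to within $\varepsilon/4$ and can exponentiate numerically.

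By the argument for (2), this accuracy is reached for some $k=\Theta(\log^2(n/\varepsilon))$, provided that each $\mu_G(s_j)$ is known with relative error $O(e^{-k/3})$. The activities $s_j\le\sigma$ are rationals with denominators polynomial in $n/\varepsilon$. The function $Q$ has rational coefficients, because each product $\alpha_i\alpha_j$ is rational. Hence (13) gives the $b_j$ exactly in polynomial time. It remains to estimate $\mu_G(s)$ for one such activity $s$.

**Making the scaling rational.** Let $\xi=4^{-k}n^{-2}$. Iterate the contraction of Appendix A.1, with rounding, to find a vector $\hat q$ with $(1-\xi)q_v\le\hat q_v\le q_v$ and with a common denominator of size $e^{O(k)}$. This takes time polynomial in $n$ and $k$. Define
$$x'_{vu}=sa_{vu}\hat q_v\hat q_u,\qquad q'_v=1-\sum_ux'_{vu},\qquad a'_{vu}=\frac{x'_{vu}}{s\,q'_vq'_u}.$$
By (6), we have $q_v\le q'_v\le q_v+2\xi$. Since $q_v\ge1/(2n)$, it follows that $(1-O(n\xi))a_{vu}\le a'_{vu}\le a_{vu}$.

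Let $G'$ be the weighted graph with weights $a'$. Its scaling is exactly $(q',x')$. The weight of every matching changes by a factor $1-O(n^2\xi)$, so $\mu_{G'}(s)=(1\pm O(4^{-k}))\mu_G(s)$. By Lemma 3, it suffices to compute $\widetilde\mu_{G'}(s)$ with $\gamma=1$, that is, with $T=k$.

**Dynamic programming.** The numbers $q'_v$ and $x'_{vu}$ have a common denominator $D=e^{O(k)}$. Only multiples $\tau$ of $1/D$ below $k+1$ occur in (9). For each such $\tau$, in decreasing order, and for each vertex $v$, we compute the Taylor polynomial of $R_\tau(v;y,t)$ of total degree $k$. It has at most $(n+2)^k$ coefficients.

The substitution $y\mapsto y+t\mathbf e_v$ preserves total degree, so it commutes with truncation. By (6), all the series $R_\tau$ have constant term $1$. The right side of (9) thus has the form $1+L$, where $L$ has no constant term, and its truncated reciprocal is obtained from $\sum_{i\le k}(-L)^i$. Each step takes $n^{O(k)}$ arithmetic operations, and there are $ne^{O(k)}$ steps. The resulting polynomials give the Taylor coefficients of $P$ up to order $k$, and hence $\widetilde\mu_{G'}(s)$.

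**Bit complexity.** Let $h(\tau)=\max(0,\lceil2n(k-\tau)\rceil)$. This quantity drops by at least one in each recursive call. By induction, the coefficients of degree $j$ in $R_\tau$ are integer multiples of $D^{-jh(\tau)}$. Indeed, for $j\ge1$ those of $L$ are integer multiples of $D^{-j(h(\tau)-1)-1}$, and the claimed property is preserved under sums and products of series.

By Lemma 8 and Cauchy's estimate on the polydisc $|t|<1$, $|y_u|<1/n$, these coefficients have modulus at most $2n^j$. All numbers in the computation therefore have bit length polynomial in $n$ and $k$. The total running time is $n^{O(k)}=n^{O(\log^2(n/\varepsilon))}$. ∎
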